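# GENERIC EXISTENCE OF ALMOST-PERIODIC OPTIMAL FINITE-VALUED CONTROLS UNDER FORCING WITH FOUR OR MORE TYPICAL FREQUENCIES

Claude

*Autonomous unpublished manuscript*

Mean-cost minimization is considered for sampled systems with finitely many control values and quasi-periodic forcing. The forcing has $d\ge4$ frequencies, which satisfy a Diophantine condition of full measure. For a generic cost that is smooth in the phase and has exponentially fading memory, the minimum over all controls is attained by a control that is almost periodic (a.p.) in the sense of Weyl. Either a periodic control is optimal and stays optimal under perturbation, or the optimal control is essentially unique and has no frequencies other than those generated by the forcing and the sampling. Necessary conditions for a.p. optimality were obtained in [1, 2], where an optimal a.p. process is assumed to exist. Convex a.p. problems were studied in [3], and generic periodicity in the absence of forcing was proved in [4].

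**1.** Let $\mathbb T^d=R^d/Z^d$, and let $|\cdot|$ denote the distance to zero on a torus as well as the Euclidean norm. Throughout, $d\ge4$, and $\alpha\in R^d$ is such that, for some $\gamma,\tau>0$ and $\sigma<1/3$,

$$|k\cdot\alpha \bmod 1|\ge\gamma|k|^{-\tau}\quad(k\in Z^d\setminus0),\qquad |j\alpha \bmod Z^d|\ge\gamma|j|^{-\sigma}\quad(j\in Z\setminus0)\tag{1.1}$$

By the Borel–Cantelli lemma, almost every $\alpha$ satisfies (1.1) with $\tau=d+1/2$. Put $r_0=\lfloor\tau\rfloor+1$. Then

$$\Big|\sum_{0\le j<n}g(\theta+j\alpha)-n\int g\Big|\le C\|g\|_{C^{r_0}}\tag{1.2}$$

Indeed (see [5]), for $L\le|k|<2L$ the points $k\cdot\alpha \bmod 1$ are $C^{-1}L^{-\tau}$-separated from each other and from zero. Their inverse squares therefore sum to at most $CL^{2\tau}$, and (1.2) follows from the Fourier series of $g$ and Cauchy's inequality. The same holds for any non-zero integer multiple of $\alpha$. Applying (1.2) to a bump function, we see that any $C\rho^{-r_0-d}$ consecutive points of an orbit $\theta+j\alpha$ meet every ball of radius $\rho$.

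Let $U\subset R$ be finite. A *control* is a sequence $u\in\Sigma=U^Z$, and its *$R$-block at $j$* is the word $(u_{j-R},\dots,u_{j+R})$. We write $S$ for the shift and put $T(\theta,u)=(\theta+\alpha,Su)$.

The model problem is the system

$$\dot x=f(t,\theta+\alpha t,x,u_j),\qquad j\le t<j+1\tag{1.3}$$

with running cost $f_0(t,\theta+\alpha t,x,u_j)$. Both functions are 1-periodic in the first argument, $f\in C^\infty$ and $f_0\in C^r$. We impose two conditions:

1. There is a compact convex body $V$ that no solution leaves as $t$ increases.
2. For some $\lambda\in(0,1)$, we have $y\cdot f'_xy\le(\ln\lambda)|y|^2$ for all $y$ and all $x\in V$.

This is the simplest uniform case of exponential dichotomy. For each $(\theta,u)$, exactly one solution $x(t)$ stays in $V$ on the whole axis. It depends on $u_{-j}$ through terms of order $\lambda^j$. Its derivatives with respect to $\theta$ are bounded uniformly in $u$, since they successively satisfy contracting linear equations with bounded right-hand sides. The cost of one step is

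$$\varphi(\theta,u)=\int_0^1f_0(t,\theta+\alpha t,x(t),u_0)\,dt\tag{1.4}$$

Fix $\lambda\in(0,1)$. Let $\mathfrak B^r$ be the Banach space of all functions on $\mathbb T^d\times\Sigma$ with finite norm

$$\|\varphi\|_r=\sup_u\|\varphi(\cdot,u)\|_{C^r}+\sup\lambda^{-R}|\varphi(\theta,u)-\varphi(\theta,v)|$$

The second supremum is over all $\theta$, all $R\ge0$ and all $u,v$ with the same $R$-block at 0. Put $\mathfrak B^\infty=\bigcap_r\mathfrak B^r$, with its Fréchet topology. Elements of these spaces are called *costs*. Formula (1.4) maps $C^r$ continuously into $\mathfrak B^r$.

*Definition 1.1.* For a *pair* $(\varphi,\theta)$, put $E_{m,n}(u)=\sum_{m\le j<n}\varphi(T^j(\theta,u))$ and

$$\beta(\varphi)=\lim_{n\to\infty}\frac1n\min_uE_{0,n}(u)$$

A control is *optimal* if $E_{0,n}(u)/n\to\beta(\varphi)$. It is a *ground state* if $\lim_n[E_{-n,n}(v)-E_{-n,n}(u)]\ge0$ for every $v$ that differs from $u$ in finitely many places.

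The minima above are additive over adjacent intervals up to a bounded error. By unique ergodicity, the limit $\beta$ therefore exists uniformly in $\theta$ and does not depend on $\theta$. It is concave in $\varphi$ and 1-Lipschitz in the uniform norm. Ground states exist, as limits of minimizers of $E_{-n,n}$. They are optimal, by (2.3) below.

A control is *Weyl a.p.* with frequencies in a group $\Gamma$ if it can be approximated by trigonometric polynomials with exponents in $2\pi\Gamma$, in the seminorm $\limsup_n\sup_m n^{-1}\sum_{m\le j<m+n}|u_j|$.

**2.** Consider the following two properties of a cost $\varphi$.

**(A)** There is a periodic control $p$ that is optimal for all $\theta$ and all costs in a $\mathfrak B^{r_0}$-neighbourhood of $\varphi$. For these costs, every optimal control coincides with shifts of $p$ on the intervals that remain after a set of times of density zero is deleted.

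**(B)** There are a closed null set $Z_0\subset\mathbb T^d$ and a locally constant map $w:\mathbb T^d\setminus Z_0\to U$ such that every ground state satisfies $u_j=w(\theta+j\alpha)$ whenever $\theta+j\alpha\notin Z_0$.

*Theorem 2.1.* Suppose that (1.1) holds, and that $r\ge r_0$ is an integer or $\infty$. Then every cost in a dense $G_\delta$ subset of $\mathfrak B^r$ has property (A) or (B).

In case (B) the ground state is unique for almost all $\theta$. For every $\theta$, each ground state is Weyl a.p. with frequencies in $Z+\alpha_1Z+\dots+\alpha_dZ$, and every optimal control agrees with it outside a set of positive times of density zero.

For system (1.3), Theorem 2.1 allows perturbations of the cost that depend on the history of the control. If the state records this history, it is enough to perturb $f_0$.

*Theorem 2.2.* Suppose that (1.1) and conditions 1 and 2 hold, and that for each $\theta$ the value $x(0)$ determines $u_{-1}$. Let $r\ge r_0$ be an integer or $\infty$. Then, for $f_0$ in a dense $G_\delta$ subset of $C^r(\mathbb T^{1+d}\times V\times U)$, the cost (1.4) has property (A) or (B).

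Any system satisfying conditions 1 and 2 acquires the additional property when one equation $\dot y=\kappa(u-y)$, with $\kappa$ large, is adjoined.

Without forcing, periodic optimization is generic. This is Contreras's theorem [4], which followed the work of Mañé [6] and the zero-entropy theorem of Morris [7]; see [8, 9] for recent developments. For externally driven systems, [10] proves generic uniqueness of the optimizing measure, for costs integrable in the driving variable, and names the extension of typical periodicity as a goal. Uniqueness of a measure does not give almost periodicity. The closing arguments used without forcing are also unavailable, since $T$ has no periodic orbits.

Our proof first makes the number of ground states finite, and then minimizes this number. The first step is related to loss of memory in max-plus products [11] and uses the isolation lemma of [12]. The second compares a bounded boundary cost with growing fluctuations, as in [13]. Here the fluctuations come from the switching surfaces of the control itself, and we estimate them by the Fourier method of irregularities of distribution [14].

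Both theorems will follow from one perturbation statement. Let $\mathcal P$ be the set of costs with property (A); it is open in $\mathfrak B^{r_0}$. Let $Z(\varphi)$ be the set of phases $\theta$ at which two ground states differ at time 0, and put $\mathcal O_\epsilon=\{\varphi:\operatorname{mes}Z(\varphi)<\epsilon\}$.

A cost has *memory* $\ell$ if it depends only on $\theta$ and the $\ell$-block at 0. A cost of memory 0 is called a *price*. Given weights $\kappa_\ell\ge1$, put $\|g\|=\inf\sum\kappa_\ell\|g_\ell\|_r$. The infimum is over finite decompositions $g=\sum g_\ell$ in which $g_\ell$ has memory $\ell$.

*Theorem 2.3.* Suppose that (1.1) holds, $r_0\le r<\infty$, $\varphi_*\in\mathfrak B^r$ and $0<\epsilon<1$. For any weights $\kappa_\ell$, there is a cost $g$ of finite memory with $\|g\|<\epsilon$ and $\varphi_*+g\in\mathcal P\cup\mathcal O_\epsilon$.

We will vary several controls at once. For a tuple $F=(u^1,\dots,u^q)$, put $E_{m,n}(F)=\sum_iE_{m,n}(u^i)$.

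*Definition 2.1.* A tuple $F'=(v^1,\dots,v^q)$ is a *rearrangement* of $F$ on $[m,n]$, with permutation $\pi$, if $v^i=u^i$ to the left of $[m,n]$ and $v^i=u^{\pi(i)}$ to the right of it. Its *increment* is $\lim_k[E_{-k,k}(F')-E_{-k,k}(F)]$. The tuple $F$ is *$\eta$-minimal* on $[m,n]$ if all such increments are at least $-\eta$.

The next three estimates are uniform on bounded sets of costs. If the cost and the phase change by at most $\delta\le1$, the $j$th term of an increment changes by at most $Cq\min(\delta,\lambda^{\operatorname{dist}(j,[m,n])})$. Hence the increment changes by at most

$$Cq(n-m+1)\,\delta^{1/2}\tag{2.1}$$

In particular, limits of ground states are ground states of the limiting pair. It follows that $\{(\varphi,\theta):\theta\in Z(\varphi)\}$ is closed, and therefore $\mathcal O_\epsilon$ is open.

Suppose that $F$ and $F''$ show the same collection of $R$-blocks at $m$, and also at $n$. Inserting the part of $F''$ between $m$ and $n$ into $F$ gives a rearrangement. Summing geometric series, we find that its increment is

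$$E_{m,n}(F'')-E_{m,n}(F)+O(q\lambda^R)\tag{2.2}$$

Consequently, if $u$ is a ground state of a pair within $\delta$ of $(\varphi,\theta)$, and $v$ has the same $R$-blocks as $u$ at $m$ and $n$, then for the pair $(\varphi,\theta)$

$$E_{m,n}(u)\le E_{m,n}(v)+C\lambda^R+C(n-m)\delta\tag{2.3}$$

With $C$ in place of $C\lambda^R$, this holds for every $v$.

*Lemma 2.1.* Let $q!$ rearrangements of $F$ be given on intervals at least $2R$ apart. Then some non-empty run of consecutive ones, performed together, has the identity permutation. Its increment is the sum of the separate increments, up to $O_q(\lambda^R)$.

*Proof.* Two of the $q!+1$ partial products of the permutations coincide, and this gives the run. Perform its rearrangements one after another. Each acts on a tuple that, up to order, agrees with $F$ at all times less than $2R$ from its interval. Its increment is therefore altered by $O_q(\lambda^R)$.

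*Lemma 2.2.* If a periodic control $p$ is optimal for $\varphi\in\mathfrak B^{r_0}$, there is a function $\chi(u)$ of finite memory such that $\varphi+\epsilon\chi\in\mathcal P$ for all $\epsilon>0$.

*Proof.* Let $P$ be the period. Put $\chi(u)=0$ if the $P$-block of $u$ at 0 occurs in $p$, and $\chi(u)=1$ otherwise. The mean $\bar g$ of any cost $g$ along $p$ does not depend on $\theta$.

Suppose that $\chi(S^ju)=1$ at exactly $\nu$ times in $[0,n)$. On each of the remaining intervals, $u$ coincides with a shift of $p$. By fading memory and (1.2) for $P\alpha$, the sum of $g$ along $u$ over $[0,n)$ is at least $n\bar g-C_p\|g\|_{r_0}(\nu+1)$. For the cost $\varphi+\epsilon\chi+g$ we obtain

$$E_{0,n}(u)\ge n(\beta(\varphi)+\bar g)+(\epsilon-C_p\|g\|_{r_0})\nu-o(n)$$

The control $p$ has mean cost $\beta(\varphi)+\bar g$. Taking $g$ small gives (A).

**3.** In Secs 3 and 4 we fix the data of Theorem 2.3. All costs have the form $\varphi_*+g$, where $g$ has finite memory and $\|g\|\le2$. The distance between pairs is $\max(\|\varphi-\varphi'\|,|\theta-\theta'|)$.

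Fix a smooth function $0\le\zeta\le1$ that is supported in the open unit ball and equals 1 on the ball of radius $1/2$. A *bump of radius $\delta$* is a function $\zeta((\theta-\theta')/\delta)$. Its product with a fixed function $\chi(u)$ of finite memory has norm at most $C_\chi\delta^{-r}$.

A positive quantity depending on a large parameter $R$ is called *moderate* if it and its reciprocal are bounded by powers of $R$. By (1.1) and (1.2), an orbit segment of moderate length has moderately separated points, and a ball of moderate radius is reached in a moderate time.

*Lemma 3.1* (cf. [12]). Let $E$ be a bounded function on a set, and let $\chi_1,\dots,\chi_p$ be functions on that set with values 0 and 1. Let $\xi_i$ be independent and uniform on $[-1,1]$, and let $h,\delta>0$. With probability at least $1-p\delta/h$, all points at which $E+h\sum\xi_i\chi_i$ is within $\delta$ of its infimum have the same values of $\chi_1,\dots,\chi_p$.

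*Proof.* If two such points differ in $\chi_i$, then the infima over $\{\chi_i=1\}$ and $\{\chi_i=0\}$ differ by at most $\delta$. Given the other variables, this confines $\xi_i$ to an interval of length $2\delta/h$.

We will use the following family of prices twice. Given $L$, take bumps $\zeta_1,\dots,\zeta_M$ of radius $\gamma(3L)^{-\sigma}/2$, with $M\le CL^{\sigma d}$, such that at each point of the torus one of them equals 1. The visits of an orbit to the support of any one bump are more than $3L$ apart. Put

$$g_\xi(\theta,u)=h\sum_{i\le M}\sum_{c\in U}\xi_{ic}\,\zeta_i(\theta)\,1_{\{u_0=c\}},\qquad|\xi_{ic}|\le1\tag{3.1}$$

Let $\mathcal G(\varphi)$ be the compact $T$-invariant set of all $(\theta,u)$ such that $u$ is a ground state of $(\varphi,\theta)$.

*Lemma 3.2.* For every $\varphi$ and $\epsilon_1>0$, there are arbitrarily small prices $g$ for which the topological entropy of $\mathcal G(\varphi+g)$ is less than $\epsilon_1$.

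*Proof.* In (3.1) take $L=R^2$, and take a moderate $h$ such that $\|g_\xi\|\le1/R$. Write $\beta(\xi)=\beta(\varphi+g_\xi)$ and $s=M^{-3}$.

The function $\beta$ is concave and $h$-Lipschitz in each coordinate. For a coordinate vector $e$, the second difference below is thus non-negative, and by telescoping its mean over the cube is at most $hs^2$. Hence there is a $\xi$ such that, for all $e$,

$$2\beta(\xi)-\beta(\xi+se)-\beta(\xi-se)\le M|U|hs^2\tag{3.2}$$

Suppose that $\mathcal G(\varphi+g_\xi)$ has entropy at least $\epsilon_1$. By the variational principle it carries an ergodic measure $\mu$ of entropy at least $\epsilon_1/2$. The rotation has zero entropy, so the Abramov–Rokhlin formula and subadditivity give $H_\mu(u_0,\dots,u_{L-1}\mid\theta)\ge\epsilon_1L/2$ (see [15]).

Conditioning also on the $R$-blocks at 0 and $L$ loses at most $(4R+2)\ln|U|$. For large $R$, some coordinate therefore retains conditional entropy at least $\epsilon_1/4$. After a shift, we may assume that this coordinate is $u_0$ and that the blocks are at $m<0$ and $m+L>0$.

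For $c\in U$, define a closed set $Y_c\subset\mathcal G(\varphi+g_\xi)$ as follows. A point $(\theta,u)$ belongs to $Y_c$ if, among the ground states at $\theta$ with the same two blocks as $u$, one has the symbol $c$ at 0 and another does not. Outside $\bigcup Y_c$, the symbol $u_0$ is determined by $\theta$ and the blocks. Thus $\mu(\bigcup Y_c)\ge C^{-1}$, and for some $i$ and $c$

$$\int_{Y_c}\zeta_i\,d\mu\ge(CM)^{-1}$$

Take a $\mu$-typical point $(\theta,u)$, and consider the times $j$ with $T^j(\theta,u)\in Y_c$ and $\zeta_i(\theta+j\alpha)>0$. On each interval $[j+m,j+m+L]$, insert a piece of a ground state that has the same end blocks and the symbol $c$ at $j$. Call the result $u^+$. Define $u^-$ in the same way, with a symbol other than $c$.

By (2.2) and (2.3), the insertions raise the mean cost by at most $C\lambda^R$. The means of $\zeta_i1_{\{u_0=c\}}$ along $u^+$ and $u^-$ differ by the integral above. Testing $\beta(\xi\mp se_{ic})$ with $u^\pm$, we find that the left-hand side of (3.2) is at least $sh/(CM)-C\lambda^R$. For large $R$ this contradicts (3.2).

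Let $W(\varphi,\theta;R,\rho)$ be the set of $R$-blocks at 0 of the ground states of all pairs within distance $\rho$ of $(\varphi,\theta)$.

*Lemma 3.3.* There are integers $K\ge4$ and $N_0$ with the following property. Suppose that

$$N\ge\max(N_0,R),\qquad N^K\lambda^R\le1,\qquad|W(\varphi,\theta;R,1/N)|\le N\tag{3.3}$$

Then there is a pair $(\varphi',\theta')$ within $1/(4N)$ of $(\varphi,\theta)$, with $\varphi'-\varphi$ a price, such that distinct words of $W(\varphi',\theta';N,N^{-K})$ have different $R$-blocks at every position $|j|\le N-R$. In particular, restriction maps this set injectively into $W=W(\varphi,\theta;R,1/N)$.

*Proof.* Choose $n$ between $N^{r_0+d+6}$ and twice that number, with $|n\alpha \bmod Z^d|\le1/(4N)$. Divide the controls whose $R$-blocks at 0 and $n$ belong to $W$ into classes according to these two blocks. There are at most $N^2$ classes.

Put $h=n^{-r-3}$. Using bumps of radius $\gamma/(2n)$ at the points $\theta+j\alpha$, we can add to $E_{0,n}$ any function

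$$h\sum_{0\le j<n}\sum_c\xi_{jc}1_{\{u_j=c\}},\qquad|\xi_{jc}|\le1$$

by a price of norm at most $1/(4N)$. Put $\delta=h/(2N^2n|U|)$. By Lemma 3.1, the price can be chosen so that, in each class, all controls within $\delta$ of the minimum of $E_{0,n}$ coincide on $[-R,n+R]$. This defines $\varphi'$.

Consider the ground states of all pairs within $N^{-K}$ of $(\varphi',\theta)$. Each belongs to one of the classes. If $K$ is large enough, (2.3) shows that each is within $\delta/4$ of the minimum in its class. Their restrictions to $[-R,n+R]$ therefore form a set $\mathcal Y$ of at most $N^2$ words.

Suppose that two of these ground states have equal $R$-blocks at times $j<j'$ in $[0,n]$. Exchange their parts between $j$ and $j'$. This preserves both classes and changes the sum of the costs by $O(\lambda^R)$. The new controls are within $\delta$ of the respective minima, so the exchanged parts were equal.

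Thus, for any two words of $\mathcal Y$, the times at which their $R$-blocks agree form an interval. These intervals have at most $N^4$ end-points in all. Some subinterval of $[0,n]$ of length $N^{r_0+d+1}$ contains none of them. It includes a segment $[j-N,j+N]$ with $|j\alpha \bmod Z^d|\le1/(4N)$. On that segment, two words of $\mathcal Y$ either coincide or have different $R$-blocks everywhere. Take $\theta'=\theta+j\alpha$.

*Definition 3.1.* A pair $(\varphi,\theta_0)$ is *regular of order $q$* if it has exactly $q$ ground states and there is a $K_0>0$ with the following property. For all large $R$, every ground state of a pair within $\rho_R=R^{-K_0}$ of $(\varphi,\theta_0)$ coincides on $[-R,R]$ with one of these $q$ controls.

*Corollary 3.1.* Under conditions (3.3), there is a regular pair of order at most $|W(\varphi,\theta;R,1/N)|$ within $1/N$ of $(\varphi,\theta)$. Moreover, costs of regular pairs occur arbitrarily near $\varphi_*$.

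*Proof.* Iterate Lemma 3.3 with $R_{k+1}=N_k$ and $N_{k+1}=N_k^K$. Conditions (3.3) persist if $N_0$ is large enough. The costs change only by prices, so the pairs converge, and the limit is within $1/(2N_k)$ of the $k$th pair.

The restriction maps between successive sets of words are injective, and hence eventually bijective. They define finitely many controls. These are limits of ground states, and so are ground states of the limiting pair. Every ground state of a pair within $1/(2N_k)$ of the limit agrees with one of them on $[-R_k,R_k]$. This gives regularity with $K_0=K^2+1$.

For the last assertion, apply Lemma 3.2 to $\varphi_*$ with $\epsilon_1=|\ln\lambda|/(3K)$. For some $n_0$, the ground states of the resulting cost contain at most $e^{\epsilon_1n_0}$ words of length $n_0$, over all phases. By compactness, nearby costs produce no other words of this length. For large $R$ and $N=\lfloor\lambda^{-R/K}\rfloor$, we then have $|W|\le e^{\epsilon_1(2R+1+n_0)}\le N$, so (3.3) holds.

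*Lemma 3.4.* If $(\varphi,\theta_0)$ is regular of order 1, there are arbitrarily small prices $g$ with $\varphi+g\in\mathcal O_\epsilon$.

*Proof.* Choose a moderate $L$ such that every orbit comes within $\rho_R$ of $\theta_0$ at some time $m\in[-L,-1]$ and at some time $n\in[1,L]$. In (3.1) take a moderate $h$ with $\|g_\xi\|\le\rho_R$, and let $\xi$ be uniform on the cube.

Fix $\theta$, the corresponding $m$ and $n$, and an index $i$ with $\zeta_i(\theta)=1$. For every $\xi$, all ground states of $(\varphi+g_\xi,\theta)$ have the same fixed $R$-block at $m$ and $n$. By (2.3), they minimize $E_{m,n}$ in this class up to $C\lambda^R$.

The variables $\xi_{ic}$ enter $E_{m,n}$ only at time 0. Lemma 3.1 shows that $\theta\in Z(\varphi+g_\xi)$ with probability at most $C\lambda^R/h$. By Fubini's theorem, $\operatorname{mes}Z(\varphi+g_\xi)\le C\lambda^R/h$ for some $\xi$. It remains to take $R$ large.

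**4.** Among the regular pairs with $\|\varphi-\varphi_*\|<\epsilon$, fix one of the least order $q$ and denote it by $(\varphi,\theta_0)$. In this section we assume that $q\ge2$.

The $R$-blocks at 0 of its $q$ ground states are called *standard*. Fix $\ell$ such that the $q$ standard $\ell$-blocks are distinct, and call these blocks *labels*. For $R\ge\ell$, a standard $R$-block is determined by its label.

Let $B_R$ be the open ball with centre $\theta_0$ and radius $\rho_R/4$. Put $B=B_{R_0}$, where $R_0$ is a sufficiently large constant, and put $\eta_R=e^{-\sqrt R}$. A quantity is *negligible* if it is bounded by a moderate multiple of $\eta_R$.

*Definition 4.1.* A *family of accuracy $\eta$* at $(\psi,\theta)$ is an unordered $q$-tuple of controls with three properties:

- (a) each member is a ground state of some pair within $\eta$ of $(\psi,\theta)$;
- (b) the tuple is $\eta$-minimal on $[-2/\eta,2/\eta]$;
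- (c) the tuple shows all $q$ labels at each time $|j|\le1/\eta$ with $\theta+j\alpha\in B$.

For $\eta=0$, conditions (b) and (c) refer to all intervals and all times.

A shift of a family by at most $1/(2\eta)$ is a family of accuracy $2\eta$ at the shifted phase. Also, if $\|\psi-\varphi\|\le\rho_R/2$, a family of accuracy $\eta_R$ shows all the standard $R$-blocks at each visit to $B_R$ with $|j|\le1/\eta_R$.

*Lemma 4.1.* If $R\ge R_0$ and $\|\psi-\varphi\|\le\rho_R/2$, then a family of accuracy $\eta_R$ exists at $(\psi,\theta)$ for every $\theta$.

*Proof.* We first obtain (a) and (b), together with (c) for the smaller ball $B_R$. Put $\eta=\eta_R$ and $N=\lceil\eta^{-6(r_0+d)-1}\rceil$. Apply Lemma 3.3 to $(\psi,\theta_0)$, and let $(\psi',\theta')$ be the resulting pair.

The set $W(\psi',\theta';N,N^{-K})$ has at most $q$ words. If it had fewer, Corollary 3.1, with $N,N^K$ in place of $R,N$, would contradict the minimality of $q$. Choose ground states that show these $q$ words, and let $F$ be the resulting tuple.

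Choose $q!$ times $j\in[-N/2,N/2]$, at least $6/\eta$ apart, with $|\theta'+j\alpha-\theta|\le\eta^6$. For the pair $(\psi',\theta')$, the tuple $F$ is $\eta/2$-minimal on one of the intervals $[j-2/\eta,j+2/\eta]$. Otherwise Lemma 2.1 would give a rearrangement with the identity permutation and increment below $-\eta/3$. Some single member could then be improved by $\eta/(3q)$, whereas (2.1) allows an improvement of at most $CN^{1-K/2}$.

Shift $F$ by this $j$. By (2.1), it satisfies (a) and (b) at $(\psi,\theta)$. Its members have distinct $R$-blocks throughout $[-2/\eta,2/\eta]$. Hence it shows all the standard $R$-blocks at each visit to $B_R$ in that interval. This proves the lemma for $R=R_0$.

Now let $R>R_0$, and assume the lemma for $R-1$. Suppose that $F$ omits a label $b$ at a visit to $B$ with $|j|\le1/\eta$. Move the origin of time to this visit, and continue to denote the phase by $\theta$. Choose visits $m<0<n$ to $B_R$ with $n-m$ moderate.

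Let $g$ be $h$ times the product of a bump at $\theta$ and the indicator of the label $b$. Choose a moderate radius such that the bump vanishes at $\theta+j\alpha$ for all other $j\in[m,n]$. Choose a moderate $h$ such that $\|g\|\le(\rho_{R-1}-\rho_R)/2$. By the induction hypothesis, there is a family $F''$ of accuracy $\eta_{R-1}$ at $(\psi+g,\theta)$.

Both $F$ and $F''$ show all the standard $R$-blocks at $m$ and $n$. The term $g$ contributes $h$ along $F''$ and nothing along $F$. Apply (b) and (2.2) to each tuple. With $E$ computed for $\psi$, we get, up to negligible terms,

$$E_{m,n}(F)\le E_{m,n}(F''),\qquad E_{m,n}(F'')+h\le E_{m,n}(F)$$

This is impossible, since $h$ is moderate. None of the estimates depends on $B$, so $R_0$ can be fixed in advance. The lemma is proved.

Let $\mathcal Q(\theta)$ be the set of families of accuracy 0 at $(\varphi,\theta)$. Suppose that $\eta\to0$ and $(\psi,\theta')\to(\varphi,\theta)$. Every limit of families of accuracy $\eta$ at $(\psi,\theta')$ then belongs to $\mathcal Q(\theta)$, by (2.1) and because $B$ is open. Thus $\mathcal Q$ has non-empty values and a closed graph, and $\mathcal Q(\theta+\alpha)=S\mathcal Q(\theta)$.

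The following construction is used in Lemmas 4.2 and 4.4. Given $\theta_*$ and $k\ge0$, choose for large $R$ times $m<0$ and $n>k$ at which the orbit of $\theta_*$ is within $\rho_R/8$ of $\theta_0$. We may take $-m,n\le L$, with $L\ge R$ moderate. Let $B_*$ be a ball with centre $\theta_*$ and moderate radius $\delta_0\le\rho_R/8$, so small that visits to it are more than $4L$ apart. Each visit $j$ to $B_*$ is surrounded by the *segment* $[j+m,j+n]$. The end-points of a segment are visits to $B_R$, and different segments are at least $2R$ apart.

*Lemma 4.2.* If $k>0$ and both $\theta_*$ and $\theta_*+k\alpha$ lie in $B$, then all families in $\mathcal Q(\theta_*)$ carry the labels at time 0 to the labels at time $k$ by the same permutation $\pi(\theta_*,k)$.

*Proof.* Suppose not. Then there are labels $a,b$ and families $F^1,F^0\in\mathcal Q(\theta_*)$ such that $a$ is carried to $b$ in $F^1$ but not in $F^0$. Let $\chi(u)$ be the indicator that $u$ has the label $a$ at 0 and the label $b$ at $k$.

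Call a $q$-tuple *admissible* if it shows all the standard $R$-blocks at $m$ and $n$, and all the labels at 0 and $k$. The sum of $\chi$ over an admissible tuple is 0 or 1; call this its *type*. For $\theta\in B_*$, let $Q^e(\theta)$ be the minimum of $E_{m,n}$, for the pair $(\varphi,\theta)$, over admissible tuples of type $e$.

The function $D=Q^1-Q^0$ is $CL$-Lipschitz. Applying (2.2) to $F^0$ and $F^1$, we get $|D(\theta_*)|\le C\lambda^R$. If $s(\theta)$ is supported in $B_*$, adding $s\chi$ to the cost replaces $D$ by $D+s$.

We first arrange that $D+s$ vanishes at $q!$ points of one orbit. Take $\theta_1$ at distance $\delta_0/2$ from $\theta_*$. Place bumps of radius $\delta_0/4$ at $\theta_*$ and $\theta_1$, with heights $\pm h$, and call their sum $s_1$. Here $h$ is moderate and $\|s_1\chi\|\le\rho_R/8$. The signs can be chosen so that $D+s_1$ has opposite signs at the two centres and modulus at least $h/2$ at both.

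Since $d\ge2$, we can translate the line segment $[\theta_*,\theta_1]$ in a perpendicular direction by $\delta_1,2\delta_1,\dots,q!\delta_1$. For a small moderate $\delta_1$, the signs at the ends are preserved. We obtain $q!$ zeros of $D+s_1$ that are at least $\delta_1$ apart.

For any moderate $\delta_2$, the orbit of $\theta_*$ comes within $\delta_2$ of these zeros at moderate times $j_1<\dots<j_{q!}$. At the corresponding points, $|D+s_1|\le CL\delta_2$. Cancel these values by bumps of radius $\delta_1/4$. If $\delta_2$ is small enough, we obtain a function $s$, supported in $B_*$, such that

$$\|s\chi\|\le\rho_R/4,\qquad(D+s)(\theta_*+j_i\alpha)=0\quad(1\le i\le q!)\tag{4.1}$$

Let $I=[j_1+m,j_{q!}+n]$, and call the times $j_i$ and $j_i+k$ *marked*. Using bumps of moderate radius, add independent charges for each label at each marked time, with no effect at the other times of $I$. Their sum $g$ can have moderate amplitude and norm at most $\rho_R/4$. Put $\psi=\varphi+s\chi+g$.

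By Lemma 3.1, the charges and a moderate $\delta_3$ can be chosen so that the following holds for $(\psi,\theta_*)$. Given standard $R$-blocks at the ends of $I$, all controls within $\delta_3$ of the least cost on $I$ have the same labels at the marked times.

Let $F$ be a family of accuracy $\eta_R$ at $(\psi,\theta_*)$. It is admissible on the segment around each $j_i$. On such a segment, $g$ adds the same amount to every admissible tuple. By (4.1), the two types therefore have the same minimum there. Inserting a minimizer of the type opposite to that of $F$ gives a rearrangement with increment at most $C\lambda^R$.

By Lemma 2.1, some non-empty run of these rearrangements has the identity permutation and increment at most $C\lambda^R$. Each new member has the same end blocks on $I$ as the corresponding old one. By (2.3), the old members are minimal in their classes up to a negligible error. Since the total cost has increased by at most $C\lambda^R$, the same is true of the new members.

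Hence every member retains its labels at the marked times. But the type has changed on at least one segment. This contradiction proves the lemma.

*Lemma 4.3.* Let $\sigma'>\sigma$. Let $y_i$ be at most $N+1$ points of the unit ball of $R^d$, at least $\gamma N^{-\sigma}$ apart. For $t=(t_0,t')\in R^{1+d}$, put

$$l_i(t)=b_i+t_0+y_i\cdot t',\qquad G(t)=\sum_ie_i\min(0,l_i(t))$$

where $b_i\in R$ and $|e_i|\le1$. Suppose that $e_i=1$ and $|b_i|\le1/4$ for all $i$ in a non-empty set $J$. Then, for large $N$, the oscillation of $G$ on the unit ball is at least $C^{-1}(|J|N^{-3\sigma'})^{1/2}$.

*Proof.* Put $\Lambda=N^{\sigma'}$. Let $\omega$ be a real Schwartz function with $\omega(0)=1$ whose Fourier transform is supported in $1\le|\xi|\le2$. Let $\zeta$ now denote the bump function on $R^{1+d}$, and put

$$\Psi=\sum_{j\in J}\Psi_j,\qquad\Psi_j(t)=\zeta(t)\,\omega(\Lambda l_j(t))$$

Integrating twice by parts with respect to $t_0$, we obtain

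$$\int G\,\partial_0^2\Psi\,dt=-\sum_i\sum_{j\in J}e_i\int\Psi_j(-b_i-y_i\cdot t',t')\,dt'\tag{4.2}$$

Each integral with $i=j$ is at least $C^{-1}$. For $i\ne j$, the argument of $\omega$ is $\Lambda(y_j-y_i)\cdot t'+\mathrm{const}$, and $\Lambda|y_j-y_i|\ge\gamma N^{\sigma'-\sigma}$. Expanding $\omega$ in a Fourier integral and using the smoothness of $\zeta$, we see that this integral is $O(N^{-3})$, uniformly in $b_i$ and $b_j$. Thus (4.2) has modulus at least $C^{-1}|J|$.

Next, $\|\partial_0^2\Psi_j\|_{L_2}^2\le C\Lambda^3$. For $1\le|\xi|,|\xi'|\le2$ we have

$$|\xi(1,y_i)-\xi'(1,y_j)|\ge|y_i-y_j|/2$$

The same expansion therefore shows that the scalar product of $\partial_0^2\Psi_i$ and $\partial_0^2\Psi_j$ is $O(N^{-3})$ when $i\ne j$. Hence $\|\partial_0^2\Psi\|_{L_2}^2\le C|J|\Lambda^3$. Since $\partial_0^2\Psi$ has zero integral, the assertion follows from (4.2) and Cauchy's inequality.

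*Lemma 4.4.* For every $\theta$, the set $\mathcal Q(\theta)$ consists of one family.

*Proof.* Let $B'$ be the closed ball concentric with $B$ and of half its radius. Let $k_0$ bound the gaps between visits to $B'$. Lemma 4.2 and compactness give a $\delta_*>0$ with the following property.

$(*)$ If $\theta,\theta+k\alpha\in B'$ and $0<k\le k_0$, then every family of accuracy at most $\delta_*$, at a pair within $\delta_*$ of $(\varphi,\theta)$, carries the labels from time 0 to time $k$ by $\pi(\theta,k)$.

Suppose that $\mathcal Q(\theta_*)$ contains two families. After a shift, we may assume that $\theta_*$ is interior to $B'$. For some label $a$, the members $u$ and $u'$ of the two families that have this label at 0 are different. Let $\chi$ be the indicator of a block of $u$ at 0, long enough to include the label and to distinguish $u$ from $u'$.

Construct $m,n,L,B_*$ as above, with $k=0$. By Lemma 4.2, $u$ and $u'$ have the same standard $R$-blocks at $m$ and $n$. For $\theta\in B_*$, let $P^e(\theta)$ be the minimum of $E_{m,n}$, for the pair $(\varphi,\theta)$, over controls that have these end blocks, the label $a$ at 0, and $\chi=e$. Since $u$ and $u'$ are ground states, the difference $D=P^1-P^0$ satisfies

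$$|D(\theta)|\le CL|\theta-\theta_*|+C\lambda^R\tag{4.3}$$

For $|t|\le1$, put

$$\psi_t=\varphi+s_t\chi,\qquad s_t(\theta)=h\,\zeta(y)(t_0+y\cdot t'),\qquad y=(\theta-\theta_*)/\delta_0$$

Here $h$ is moderate and $\|s_t\chi\|\le\rho_R/2$. Let $F_t$ be a family of accuracy $\eta_R$ at $(\psi_t,\theta_*)$, and number its members by their labels at time 0.

Let $N$ be a power of $R$, to be chosen below. Let $0=j_0<\dots<j_p\le N$ be the visits of the orbit of $\theta_*$ to $B_*$, and put $\vartheta_i=\theta_*+j_i\alpha$. We use $(*)$ in two ways, for large $R$.

- Applied along successive visits to $B'$, it shows that the labels of each member at the times $j_i+m$, $j_i$ and $j_i+n$ do not depend on $t$.
- Applied along the visits of $\theta_*$ to $B'$ in $[m,n]$, with $|\vartheta_i-\theta_*|\le\delta_0\le\delta_*$, it shows that the member with the label $a$ at $j_i$ has the end blocks of $u$ on that segment.

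Cut $[j_0+m,j_p+n]$ at the end-points of the segments. By (2.3), the cost of a member on each piece equals, up to a negligible error, the minimum over controls with its end blocks. On a segment we may also prescribe its label at $j_i$. This minimum is independent of $t$, except on a segment where the label at $j_i$ is $a$. On such a segment it equals

$$P^0(\vartheta_i)+\min\big(0,D(\vartheta_i)+s_t(\vartheta_i)\big)$$

On the other hand, the total costs of any two members differ by at most $C$, by the remark after (2.3). Fix two members. Put $\epsilon_i=1$ if the first has the label $a$ at $j_i$, $\epsilon_i=-1$ if the second has it, and $\epsilon_i=0$ otherwise. Then

$$\operatorname*{osc}_{|t|\le1}\ \sum_i\epsilon_i\min\big(0,D(\vartheta_i)+s_t(\vartheta_i)\big)\le C\tag{4.4}$$

By (4.3), we have $\zeta(y)=1$ and $|D|\le h/4$ on a ball about $\theta_*$ of moderate radius. The orbit visits this ball at least $N/L_1$ times in $[0,N]$, where $L_1$ is moderate and independent of $N$. Choose as the first member one that has the label $a$ at no fewer than a fraction $1/q$ of these visits. Since $q\ge2$, a second member is available.

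Apply Lemma 4.3 with $\sigma<\sigma'<1/3$ and

$$y_i=(\vartheta_i-\theta_*)/\delta_0,\qquad e_i=\epsilon_i\zeta(y_i),\qquad b_i=D(\vartheta_i)/(h\zeta(y_i))$$

Terms with $\zeta(y_i)=0$ are constant and are omitted. The required separation of the $y_i$ follows from (1.1). The oscillation in (4.4) is thus at least

$$C^{-1}h\,(qL_1)^{-1/2}N^{(1-3\sigma')/2}$$

If $N$ is a sufficiently high power of $R$, this tends to infinity with $R$. That contradicts (4.4), and the lemma is proved.

**5.** We now prove Theorem 2.3. By Corollary 3.1, regular pairs with $\|\varphi-\varphi_*\|<\epsilon$ exist. Take one of the least order $q$. If $q=1$, Lemma 3.4 gives the result.

If $q\ge2$, then by Lemma 4.4 the map $\theta\mapsto\mathcal Q(\theta)$ is single-valued. Its graph is closed, so it is continuous. The torus is connected and the space of unordered $q$-tuples of controls is totally disconnected, so the map is constant. Since $\mathcal Q(\theta+\alpha)=S\mathcal Q(\theta)$, the shift permutes the $q$ members. Thus $\varphi$ has a periodic ground state, and Lemma 2.2 completes the proof of Theorem 2.3.

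We turn to Theorem 2.1. The sets $\mathcal P\cup\mathcal O_\epsilon$ are open in $\mathfrak B^{r_0}$. Hence the cost $g$ in Theorem 2.3 may be smoothed with respect to $\theta$, and these sets are open and dense in every $\mathfrak B^r$ with $r_0\le r\le\infty$. A cost in their intersection over $\epsilon=1/2,1/3,\dots$ either lies in $\mathcal P$ or satisfies $\operatorname{mes}Z(\varphi)=0$.

In the second case put $Z_0=Z(\varphi)$, and let $w(\theta)$ be the common symbol of the ground states at time 0. It is locally constant outside $Z_0$, because $\mathcal G(\varphi)$ is closed. This is property (B). Almost every orbit avoids $Z_0$, which gives uniqueness of the ground state for almost all $\theta$.

Since $Z_0$ is closed and null, for any $\delta>0$ there are a trigonometric polynomial $P$ and a continuous function $g$ with $\int g<\delta$ such that $|u_0-P(\theta)|\le g(\theta)$ on $\mathcal G(\varphi)$. By unique ergodicity, every ground state is within $\delta$ of $P(\theta+j\alpha)$ in the Weyl seminorm.

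Finally, let $u$ be optimal. Every limit of its empirical measures is carried by $\mathcal G(\varphi)$. Otherwise its orbit would visit, with positive upper density, an open set of points that admit a fixed improvement on a fixed interval. Performing these improvements at widely spaced visits would give a lower mean cost than $\beta$, which is impossible. Such a limit measure projects to Lebesgue measure. Hence $u_j=w(\theta+j\alpha)$ outside a set of density zero, and Theorem 2.1 is proved.

*Remark 5.1.* Neither alternative can be dropped. Property (A) holds on a non-empty open set, by Lemma 2.2. For $U=\{0,1\}$ and $\varphi=u_0\cos2\pi\theta^{(1)}$, where $\theta^{(1)}$ is the first coordinate of $\theta$, every periodic control has mean cost 0, whereas $\beta=-1/\pi$. No cost near this one has a periodic optimal control. A Bohr a.p. sequence with finitely many values is periodic, so Weyl almost periodicity cannot be strengthened to Bohr almost periodicity.

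*Remark 5.2.* The inequality $\sigma<1/3$, which forces $d\ge4$, is needed only at the end of Lemma 4.4. The cases $d\le3$ and those of an infinite set $U$ are not settled here.

It remains to prove Theorem 2.2. By backward uniqueness for (1.3), the pair $(\theta,x(0))$ determines all $u_j$ with $j<0$. For a word $v$ of length $2\ell+1$, consider the set of points $(t,\theta+\alpha t,x(t),u_0)$ with $1/3\le t\le2/3$ and $(u_{-2\ell},\dots,u_0)=v$. These sets are compact and pairwise disjoint. Choose smooth functions $\Xi_v$, each equal to 1 on its own set and to 0 on the others.

Let $g$ have memory $\ell$. Then $\tilde g=g\circ T^{-\ell}$ is a function of $\theta$ and the word $v$. Take a smooth $\zeta_0$, supported in $(1/3,2/3)$, with integral 1. Formula (1.4) maps the running cost

$$\zeta_0(t)\sum_v\Xi_v(t,\vartheta,x,c)\,\tilde g(\vartheta-\alpha t,v),\qquad0\le t\le1$$

extended periodically in $t$, to $\tilde g$. For finite $r$, the $C^r$ norm of this running cost is at most $\kappa_\ell\|g\|_r$ for some $\kappa_\ell\ge1$. It is smooth if $g$ is smooth.

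The sums of $\tilde g-g$ along orbits telescope. Replacing $g$ by $\tilde g$ therefore changes neither the ground states nor the mean costs, and so preserves membership of $\mathcal P$ and of $\mathcal O_\epsilon$. Apply Theorem 2.3 with these weights $\kappa_\ell$. It shows that the inverse image of $\mathcal P\cup\mathcal O_\epsilon$ under (1.4) is dense in $C^r$ for each finite $r\ge r_0$, and, after smoothing, in $C^\infty$. This inverse image is also open. Intersecting over $\epsilon=1/2,1/3,\dots$ proves Theorem 2.2.
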